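# How many branches does it take to project onto SL(n)?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closest-point projection onto $\mathrm{SL}(n)$ in the Frobenius norm is discontinuous. We ask how many continuous branches it needs, and what is lost by using fewer. On the space of all real $n\times n$ matrices, no map with fewer than $2\lceil n/2\rceil$ branches stays within any constant factor of the optimal distance, whereas $2n$ branches reach every factor above 1. For $n=3$, three branches give no finite factor and four give the exact projection. On matrices with positive determinant, the exact projection needs precisely $n+1$ branches if $n\ge3$. There the infimal factor with $m$ branches is $\sqrt{\lceil n/m\rceil}$, except possibly for divisors $m>\sqrt n$ of $n$, for which we give two-sided bounds. An optimal continuous map on these matrices shifts all singular values by the same amount.

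## 1. Introduction

Fix a dimension $n\ge2$. We write $\mathrm{SL}(n)$ for the real $n\times n$ matrices of determinant 1, $\mathrm{GL}^+(n)$ for those of positive determinant, and
$$d(A):=\min_{P\in \mathrm{SL}(n)}\|A-P\|$$
for the Frobenius distance. A map $\Phi$ from a set of matrices to $\mathrm{SL}(n)$ has *factor* $C$ if
$$\|A-\Phi(A)\|\le C\,d(A)$$
throughout its domain. It is an *exact projection* if it has factor 1. It has $m$ *branches* if its domain is a union of $m$ sets such that the restriction of $\Phi$ to each of them is continuous. These sets are arbitrary. Any decision tree with $m$ leaves and continuous operations computes such a map, and so does picking the best of $m$ continuous candidates.

Jaap and Sander [6] give four iterative methods for the projection problem, and a formula for the derivative of the projection. Their methods start from a singular value decomposition, which is itself discontinuous. They also show that the continuous alternative $P_{\rm scale}(A):=(\det A)^{-1/n}A$ has no finite factor. Earlier, Baaijens and Draisma [2] counted the complex stationary points of the distance, and recently Wang [13] treated determinant constraints for other divergences.

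Continuity of near-best approximations is a classical subject [1, 7], and bounding the number of branches by cup products goes back to Schwarz [10] and Smale [12]. For $\mathrm{SL}(n)$, which is not contractible, it is evident that no continuous map on all of $\mathbb R^{n\times n}$ has a finite factor. We know of no stronger bound in the literature.

Our main result is that **a finite factor on $\mathbb R^{n\times n}$ requires at least $2\lceil n/2\rceil$ branches** (Theorem 4.2). For $n\ge3$ this holds even if only inputs within a fixed, arbitrarily small distance of $\mathrm{SL}(n)$ are admitted. Conversely, $2n$ branches reach every factor above 1. For $n=2,3,4$ the least number of branches of an exact projection is $2,4,5$, respectively (Theorem 4.3). We do not determine this number for $n\ge5$.

The obstruction involves singular matrices, and on $\mathrm{GL}^+(n)$ the picture changes. Let $\kappa(n,m)$ be the infimum of the factors of maps $\mathrm{GL}^+(n)\to\mathrm{SL}(n)$ with $m$ branches. We prove in Theorem 5.4 that
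$$\kappa(n,m)=\sqrt{\lceil n/m\rceil}\qquad\text{if } m\nmid n\text{ or } m\le\sqrt n .$$
The formula suggests that $n$ branches are enough for factor 1, but this is false for $n\ge3$. The competing stationary points observed in [6, Figure 5] cost exactly one more branch (Theorems 3.3 and 3.4), and in fact $\kappa(n,n)\to\sqrt2$ as $n\to\infty$.

The motivation in [6] comes from finite elements for elastoplasticity, where $n=3$. In this dimension the infimal factors are as follows.

| branches | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| all matrices | $\infty$ | $\infty$ | $\infty$ | $1$ |
| positive determinant | $\sqrt3$ | $\sqrt2$ | in $(1,\,1.2)$ | $1$ |

Finite elements call for a single differentiable branch. The following map has the best possible factor, and Chapter 6 shows that it also has the best possible derivative bound on $\{\det\ge1\}$.

**Remark 1.1** (Shifting the singular values). Let $A\in\mathrm{GL}^+(n)$ have singular values $a_1\ge\dots\ge a_n$ and polar decomposition $A=Q|A|$, where $|A|:=(A^TA)^{1/2}$. There is a unique $\tau<a_n$ with $\prod_i(a_i-\tau)=1$, and
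$$P_{\rm shift}(A):=A-\tau Q\in\mathrm{SL}(n)$$
is real analytic by the implicit function theorem. If $\|A-P\|<|\tau|$, then the singular values of $P$ are all larger, or all smaller, than the corresponding numbers $a_i-\tau$, so $P\notin\mathrm{SL}(n)$. Hence $|\tau|\le d(A)$, and $P_{\rm shift}$ has factor $\sqrt n$. Restoring a determinant by adding a multiple of the identity is a known device in plasticity [11]. Our contribution is its optimality.

## 2. Transformation to symmetric matrices

### 2.1. Closest rotations

We need the reduction of [6, Chapter 2] in a form that tracks the sign of the determinant. The set
$$K:=\{S=S^T:\ S\succ0,\ \det S\ge1\}$$
is closed and convex. Let $\Omega$ and $\partial K\subset\mathrm{SL}(n)$ be its interior and boundary within the symmetric matrices. The projection $\pi_K$ onto $K$ is continuous. A *closest rotation* to $A$ is a maximizer of $\langle A,R\rangle:=\operatorname{tr}(A^TR)$ on $\mathrm{SO}(n)$.

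**Lemma 2.1.** *Let $R$ be a closest rotation to $A$. Then $S:=R^TA$ is symmetric and $d(A)=\operatorname{dist}(S,\partial K)$. If $\det A\le1$, then $R\,\pi_K(S)$ is a closest point to $A$ in $\mathrm{SL}(n)$.*

*If $A=Q|A|$ is invertible and $v$ is a unit eigenvector for the smallest eigenvalue of $A^TA$, then whichever of $Q$ and $Q(I-2vv^T)$ has determinant 1 is a closest rotation.*

*Proof.* Symmetry of $S$ is the first-order condition for $R$. Let $s_1\ge\dots\ge s_n$ be its eigenvalues. Composing $R$ with a half turn in the plane of the last two eigenvectors shows $s_{n-1}+s_n\ge0$. So $s_1,\dots,s_{n-1},|s_n|$ are the ordered singular values of $A$, and $s_n$ has the sign of $\det A$. The rotation in the last assertion attains the maximum $\sum_i s_i$.

Now let $P=\sum_i p_iu_iv_i^T$ be an ordered singular value decomposition of $P\in\mathrm{SL}(n)$, and put $W_j:=\sum_{i\le j}u_iv_i^T$. Then $\langle A,W_j\rangle\le s_1+\dots+s_j$. For $j<n$ this is Ky Fan's inequality, and for $j=n$ it holds because $W_n\in\mathrm{SO}(n)$. Summation by parts gives the known inequality $\langle A,P\rangle\le\sum_i s_ip_i$ of [9]. Therefore
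$$\|A-P\|^2\ge\sum_i(s_i-p_i)^2\ge\operatorname{dist}(S,\partial K)^2 .$$
The reverse bound on $d(A)$ follows from $R\,\partial K\subset\mathrm{SL}(n)$. If $\det A\le1$, then $S\notin\Omega$, so $\pi_K(S)$ is its closest point in $\partial K$. ∎

### 2.2. Working with branches

A map with a finite factor fixes $\mathrm{SL}(n)$ and is continuous at every point of this closed set. We may therefore add $\mathrm{SL}(n)$ to each branch. For the same reason, if such a map has $m$ branches on $\{\det\le1\}$ and $m$ branches on $\{\det>1\}$, then it has $m$ branches altogether.

By Lemma 2.1 there is a continuous exact projection on $\{0<\det\le1\}$. Moreover, a map on $\Omega$ extends to $\{\det>1\}$ by $A\mapsto Q\Phi(|A|)$. To construct maps on $\mathrm{GL}^+(n)$ it is thus enough to work on $\Omega$.

The next lemma selects eigenvectors. For a symmetric matrix $S$, let $j(S)$ be the least $j$ such that $\operatorname{span}(e_1,\dots,e_j)$ contains a unit eigenvector $v(S)$ for the smallest eigenvalue. By minimality, $v(S)$ is unique up to sign.

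**Lemma 2.2.** *The function $j$ is lower semicontinuous, and $v(S)v(S)^T$ is continuous on each of its level sets.*

*Proof.* Let $S_l\to S$ with $j(S_l)=j$. Every limit point of $v(S_l)$ lies in $\operatorname{span}(e_1,\dots,e_j)$ and is a lowest eigenvector of $S$. So $j(S)\le j$, and in case of equality the limit point is $\pm v(S)$. ∎

For topological arguments we need branches on open sets.

**Lemma 2.3.** *Let $X$ be a subset of a metric space $Z$. Let $f:X\to\mathrm{SL}(n)$ be continuous, with graph in an open set $\mathcal O\subset Z\times\mathrm{SL}(n)$. Then there is a continuous map on an open neighborhood of $X$ whose graph lies in $\mathcal O$. It can be chosen with values in $\partial K$ if $f$ has values in $\partial K$.*

*Proof.* For $x\in X$ choose a ball $W_x\subset\mathrm{GL}^+(n)$ around $f(x)$ and a radius $r_x>0$ such that
$$B(x,r_x)\times P_{\rm scale}(W_x)\subset\mathcal O,\qquad f\big(X\cap B(x,2r_x)\big)\subset W_x .$$
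Let $(\psi_x)$ be a locally finite partition of unity on the union of the balls $B(x,r_x)$, subordinate to these balls. We use the map $z\mapsto P_{\rm scale}\big(\sum_x\psi_x(z)f(x)\big)$. Among the indices active at $z$, let $x$ have the largest radius. All active indices lie in $B(x,2r_x)$, so the sum lies in the convex set $W_x$. ∎

In particular, for each $C>\kappa(n,m)$ there are an open cover $U_1,\dots,U_m$ of $\Omega$ and continuous maps $\Psi_j:U_j\to\mathrm{SL}(n)$ with factor $C$. We call these data, together with a subordinate partition of unity $(\phi_j)$, a *$C$-system of size $m$*.

## 3. The structure of the set of closest points

### 3.1. The solution path

Let $A\in\Omega$ have eigenvalues $a_1\ge\dots\ge a_n$. Let $M(A)$ be its set of closest points in $\partial K$, and $T(A)$ the set of their smallest eigenvalues. The set-valued map $M$ is locally bounded and has a closed graph.

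We parametrize the solution path of [6, Definition 3.9] by its last coordinate $t\in(0,a_n]$:
$$\lambda(t):=t(a_n-t),\qquad p_i(t):=\tfrac12\Big(a_i+\sqrt{a_i^2-4\lambda(t)}\Big)\quad(i<n),\qquad p_n(t):=t .$$

**Lemma 3.1.** *The set $M(A)$ consists of the matrices*
$$\tfrac12\Big(A+\sqrt{A^2-4\lambda(t)I}\Big)-(a_n-2t)_+\,vv^T,\tag{1}$$
*where $t\in T(A)$ and $v$ is any unit eigenvector for $a_n$. Their eigenvalues are $p_1(t)\ge\dots\ge p_n(t)$.*

*Proof.* A point $P\in M(A)$ satisfies the Lagrange condition $A=P+\lambda P^{-1}$, with $\lambda>0$ because $\det A>1$. So $A$ and $P$ commute. By the rearrangement inequality, a common eigenbasis can be ordered such that both the $a_i$ and the eigenvalues $p_i$ of $P$ are nonincreasing.

In logarithmic coordinates the second-order condition is
$$\sum_i q_i\xi_i^2\ge0\quad\text{whenever }\sum_i\xi_i=0,\qquad q_i:=p_i^2-\lambda=p_i(2p_i-a_i).\tag{2}$$
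It gives $q_{n-1}+q_n\ge0$, and hence $q_i\ge0$ for $i<n$. For these $i$, the number $p_i$ is thus the larger root of $p(a_i-p)=\lambda$. This is (1) with $t=p_n$. All choices of $v$ are conjugate under orthogonal matrices that commute with $A$. ∎

### 3.2. An exact projection with $n+1$ branches

The elements of $T(A)$ are zeros of $h(t):=\sum_i\log p_i(t)$, which is strictly increasing on $[a_n/2,a_n]$. For $t<a_n/2$ put $y(t):=a_n/(a_n-2t)$ and $r_i:=a_n^2/a_i^2$. There $\lambda'(t)>0$, and differentiation gives
$$2\lambda\frac{dh}{d\lambda}=-2\lambda\sum_i\frac1{q_i}=g(y(t)),\qquad g(y):=n+y-\sum_{i<n}\frac{y}{\sqrt{r_i+(1-r_i)y^2}} .\tag{3}$$
The function $g$ is analytic on $[1,\infty)$ with $g(1)=2$, so its zeros are isolated. It is convex, because
$$g'(y)=1-\sum_{i<n}r_i\big(r_i+(1-r_i)y^2\big)^{-3/2}$$
is nondecreasing. We call $t\in T(A)$ *upper* if $t\ge a_n/2$ or $g'(y(t))\ge0$, and *lower* otherwise.

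**Lemma 3.2.** *The set $T(A)$ has at most one upper and at most one lower element. If $n\ge3$, an upper element belongs to only one point of $M(A)$. If $n=2$, then $T(A)$ is a singleton.*

*Proof.* Let $t\in T(A)$ with $t<a_n/2$. Then $q_n<0<q_i$ for $i<n$. Testing (2) with $\xi_i=1/q_i$ for $i<n$ yields $\sum_{i\le n}1/q_i\le0$, that is, $g(y(t))\ge0$.

By convexity of $g$, the function $h$ is therefore strictly increasing to the right of any upper element, and to the left of any lower element. So an upper element is the largest zero of $h$, and a lower element is the smallest.

The matrix (1) depends on the choice of $v$ only if $a_{n-1}=a_n$ and $t<a_n/2$. For $n\ge3$ we then have $g'<0$, so $t$ is lower. For $n=2$ we have $g\ge2$, so $h$ has only one zero. ∎

**Theorem 3.3.** *There is an exact projection on $\mathrm{GL}^+(n)$ with $n+1$ branches. For $n=2$, two branches suffice.*

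*Proof.* For $n\ge3$, let $X_0$ be the set of $A\in\Omega$ for which $T(A)$ has an upper element, and let $\Phi_0(A)$ be the corresponding closest point. Being upper is a closed condition on $(A,t)$. By uniqueness and the closed graph of $M$, the set $X_0$ is closed in $\Omega$ and $\Phi_0$ is continuous. For $n=2$ put $X_0:=\emptyset$.

On $\Omega\setminus X_0$ the set $T(A)$ is a singleton, and therefore depends continuously on $A$. By Lemma 2.2, formula (1) with $v=v(A)$ defines a continuous map $\Phi_j$ on each of the sets
$$X_j:=\{A\in\Omega\setminus X_0: j(A)=j\},\qquad j=1,\dots,n.\qquad ∎$$

### 3.3. The extra branch is necessary

The additional branch is forced by a single scalar matrix that has two kinds of closest points.

**Theorem 3.4.** *If $n\ge3$, then $\kappa(n,n)>1$.*

*Proof.* Let $a>1$. All closest points to $aI$ in $\mathrm{SL}(n)$ lie in $\partial K$, since $\|aI-|P|\|<\|aI-P\|$ unless $P=|P|$. By Lemma 3.1 each is either $I$ or of the form
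$$P_v=(a-t)I-(a-2t)vv^T,\qquad t<a/2 .$$
In the second case $\det P_v=1$ implies $a-t>1$.

The identity is not closest to $2I$, because for small $s>0$
$$\|2I-\operatorname{diag}(e^s,e^s,e^{-2s},1,\dots,1)\|^2=n-4s^3+O(s^4)<n .$$
So the largest $a_*\in[1,2]$ for which $I$ is closest to $A_*:=a_*I$ satisfies $a_*<2$. Letting $a\downarrow a_*$ produces another closest point to $A_*$, with smallest eigenvalue at most $a_*-1<1$. In particular $a_*>1$. By Lemma 3.2, $M(A_*)$ consists of $I$ and all the matrices $P_v$ for one value of $t$.

The $P_v$ have a common trace $n\bar p$, and $\bar p>1$ by the inequality of arithmetic and geometric means. Their convex hull contains a neighborhood of $\bar pI$ in the hyperplane of symmetric matrices with this trace. Hence the convex hull of $M(A_*)$ contains a ball of symmetric matrices, of some radius $b>0$, around $Z:=\frac12(1+\bar p)I$.

In any representation of $Z$ as a convex combination of points of $M(A_*)$, the trace forces $I$ to have weight $\frac12$. The remaining matrices $vv^T$ must combine to a positive multiple of $I$. So *every such representation uses at least $n+1$ points.*

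Suppose now that $\kappa(n,n)=1$. For small $r>0$ take a $C$-system of size $n$ with
$$0<(C^2-1)(d(A_*)+r)^2<2br .$$
For symmetric $H$ with $\|H\|\le r$ put $A:=A_*+H$, and let $G(H)$ be the symmetric part of $\sum_j\phi_j(A)\Psi_j(A)$. For $P'=\Psi_j(A)$ and $P\in M(A_*)$ we have
$$\|A-P'\|^2\le\|A-P\|^2+(C^2-1)d(A)^2,\qquad \|A_*-P'\|^2\ge\|A_*-P\|^2 .$$
Subtracting gives $\langle H,P'-P\rangle>-br$.

If $\|H\|=r$, we can choose $P$ with $\langle H,P-Z\rangle\ge br$, and so $\langle H,G(H)-Z\rangle>0$. By Brouwer's theorem $G(H)=Z$ for some $H$. As $r\to0$ we have $C\to1$. Passing to a subsequence then represents $Z$ by at most $n$ points of $M(A_*)$, a contradiction. ∎

## 4. Projecting general matrices

A matrix of rank $n-2$ has a whole circle of closest rotations. We show that these circles form a bundle too twisted for any method with few branches. Cohomology is taken with real coefficients. We use the Thom isomorphism and the Gysin sequence as in [8].

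### 4.1. A circle bundle

Let $\mathrm{Gr}$ be the manifold of oriented planes in $\mathbb R^n$. We represent a plane with oriented orthonormal basis $v_1,v_2$ by $J=v_2v_1^T-v_1v_2^T$, and write $\Pi=-J^2$ for the orthogonal projector onto it.

The map $J\mapsto[v_1+\mathrm i v_2]$ identifies $\mathrm{Gr}$ with a smooth quadric in $\mathbb{CP}^{n-1}$, of complex dimension $n-2$. The Euler class $x$ of the tautological plane bundle is, up to sign, the hyperplane class. Hence $x^{n-2}\ne0$.

The circle acts freely on
$$E:=\mathrm{Gr}\times\mathrm{SO}(n)\qquad\text{by}\qquad (J,R)\mapsto(J,Re^{\varphi J}).$$
Let $\pi:E\to Y$ be the quotient map, and $u\in H^2(Y)$ the Euler class of this circle bundle.

**Lemma 4.1.** *If $n$ is odd, then $u^{n-1}\neq0$. If $n$ is even, then $u^{n-2}\ne0$.*

*Proof.* Let $n$ be odd. Then $\mathcal R:=\{2vv^T-I:\|v\|=1\}$ is a copy of $\mathbb{RP}^{n-1}$ in $\mathrm{SO}(n)$, and it has the real cohomology of a point. Let $E_0\subset\mathrm{Gr}\times\mathcal R$ consist of the pairs for which $v$ lies in the plane of $J$.

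The circle action preserves $E_0$, and turns $v$ by the angle $-\varphi/2$. So $\pi(E_0)$ is a copy of $\mathrm{Gr}$, over which $E_0$ is the bundle of lines in the tautological plane. Its Euler class is $\pm2x$. Therefore $u^{n-2}$ has nonzero restriction to $\pi(E_0)$.

Suppose that $u^{n-1}=0$. Exactness of the Gysin sequence
$$H^{2n-3}(E)\xrightarrow{\ \pi_*\ }H^{2n-4}(Y)\xrightarrow{\ \cup\, u\ }H^{2n-2}(Y)$$
gives a class $\omega$ with $\pi_*\omega=u^{n-2}$. The restriction of $\omega$ to $E_0$ vanishes, because it factors through
$$H^{2n-3}(\mathrm{Gr}\times\mathcal R)=H^{2n-3}(\mathrm{Gr})=0 .$$
By naturality of $\pi_*$, the class $u^{n-2}$ vanishes on $\pi(E_0)$, a contradiction.

For even $n\ge4$ the bundle restricts to the one for dimension $n-1$, and the odd case applies. For $n=2$ the assertion is $1\neq 0$. ∎

For $n=3$ the base is $S^2\times S^2$, and the fiber consists of the rotations that take one given unit vector to another. In this case the lemma is the cup product computation behind Farber's bound for motion planning on the sphere [3].

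### 4.2. The lower bound

We now fill in the circles with disks of matrices whose boundaries lie in $\mathrm{SL}(n)$.

**Theorem 4.2.** *A map $\mathbb R^{n\times n}\to\mathrm{SL}(n)$ with a finite factor needs at least $2\lceil n/2\rceil$ branches. If $n\ge3$, the same holds for maps defined only on $\{A:\det A\ge0,\ d(A)<\varepsilon\}$, for any $\varepsilon>0$.*

*Proof.* Let $\Phi$ have factor $C$ and $m$ branches, each containing $\mathrm{SL}(n)$. Let $D\to Y$ be the disk bundle with boundary $E$. Its points are triples $z=(J,R,r)$ with $0\le r\le1$, where the orbits are collapsed at $r=0$ to form the zero section $Y$.

Choose $b,\eta>0$ with $b^{n-2}\eta^2=1$ and $b>\sqrt2\,C\eta$. If $n\ge3$, we can also require $\sqrt2\,\eta<\varepsilon$. The formula
$$A(z):=R\big(b(I-\Pi)+r\eta\,\Pi\big)$$
defines a continuous map on $D$, with $\det A(z)=r^2$ and $d(A(z))\le\sqrt2\,\eta$.

Consider the open set $\mathcal O\subset D\times\mathrm{SL}(n)$ of pairs $(z,P)$ such that
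$$\|P-A(z)\|<b,\qquad\text{and}\qquad\operatorname{tr}(\Pi P^{-1}R)>0\ \text{ if } r=1 .$$
It contains the graph of $\Phi\circ A$, since for $r=1$ we have $\Phi(A(z))=A(z)$ and the trace is $2/\eta$. Lemma 2.3 gives open sets $U_1,\dots,U_m$ that cover $D$ and each contain $E$, together with continuous maps $\Psi_j:U_j\to\mathrm{SL}(n)$ whose graphs lie in $\mathcal O$.

Each $(z,P)\in\mathcal O$ determines a point on the boundary circle of the disk through $z$, as follows. The compression of $R^TP$ to $\ker\Pi$ differs from $bI$ by less than $b$, and so has positive determinant. By Jacobi's identity for complementary minors, the compression $X$ of $P^{-1}R$ to the plane of $J$ has the same determinant. Therefore
$$(\operatorname{tr}X)^2+(\operatorname{tr}XJ)^2=\|X\|^2+2\det X>0 .$$
It follows that
$$\operatorname{tr}\big(\Pi P^{-1}Re^{\varphi J}\big)=\cos\varphi\,\operatorname{tr}X+\sin\varphi\,\operatorname{tr}XJ$$
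has a unique maximizer on the orbit of $(J,R)$. This maximizer does not depend on the representative $R$, and it is continuous in $(z,P)$. If $r=1$, it occurs at an angle $|\varphi|<\pi/2$.

Taking $P=\Psi_j(z)$, we obtain fiber-preserving maps $\rho_j:U_j\to E$. For $z\in E$ the segment from $z$ to $\rho_j(z)$ avoids the zero section. So the inclusion of pairs $(U_j,E)\to(D,D\setminus Y)$ is homotopic to a map with values in $D\setminus Y$. Hence the Thom class
$$\Theta\in H^2(D,E)\cong H^2(D,D\setminus Y)$$
vanishes in $H^2(U_j,E)$, and comes from a class in $H^2(D,U_j)$.

The product of these $m$ classes lies in $H^{2m}(D,\bigcup_jU_j)=0$. Thus $u^{m-1}\cup\Theta=\Theta^m=0$, and $u^{m-1}=0$ by the Thom isomorphism. Lemma 4.1 gives $m\ge n+1$ for odd $n$, and $m\ge n$ for even $n$. ∎

### 4.3. Constructions

The lower bound is sharp for $n=2,3$, and it has the right order for all $n$.

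**Theorem 4.3.**

1. *For every $\varepsilon>0$ there is a map $\mathbb R^{n\times n}\to\mathrm{SL}(n)$ with $2n$ branches and factor $1+\varepsilon$. It is exact on invertible matrices.*
2. *For $n=2,3,4$, the least number of branches of an exact projection on $\mathbb R^{n\times n}$ is $2,4,5$, respectively.*

*Proof.* By Theorem 3.3, constructions are only needed on $\{\det\le1\}$.

(1) Fix $\delta>0$. Let $i(A)$ be the least integer $i\ge0$ for which $B:=A+i\delta\,d(A)I$ is invertible. Singular matrices have $d(A)>0$, so $i(A)\le n$. The function $i$ is upper semicontinuous.

Write $B=Q|B|$ and $v:=v(A^TA)$. Let $R$ be whichever of $Q$ and $Q(I-2vv^T)$ has determinant 1. Define $\Phi(A):=R\,\pi_K(S)$, where
$$S:=R^TA\quad\text{if }i(A)=0,\qquad S:=(I-vv^T)\,|B|\,(I-vv^T)\quad\text{otherwise.}$$
If $i(A)=0$, this is exact by Lemma 2.1.

Otherwise $Av=0$, so $|B|v$ has length $s:=i(A)\delta\,d(A)$. Hence $A':=QS=RS$ satisfies $\|A-A'\|\le(\sqrt n+2)s$. As $S$ is singular and positive semidefinite, $R$ is a closest rotation to $A'$, and $\Phi(A)$ is a closest point to $A'$. Consequently
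$$\|A-\Phi(A)\|\le d(A)+2\|A-A'\|\le\big(1+2n(\sqrt n+2)\delta\big)\,d(A).$$

The map $\Phi$ is continuous on each set where $i(A)$ and $j(A^TA)$ are constant. Both $j$ and $-i$ are lower semicontinuous and integer-valued, so both are locally constant on each level set of $j-i$. There are at most $2n$ such level sets.

(2) The lower bounds are Theorems 4.2 and 3.4. For the upper bounds it suffices, by Lemma 2.1, to select a closest rotation.

For $n=2,3$ write rotations as $w\mapsto q^2w$ and $w\mapsto qw\bar q$, with a unit complex number or a unit quaternion $q$. As in [5], $\langle A,R\rangle$ becomes a quadratic form in $q$ that depends linearly on $A$. Lemma 2.2 selects a maximizer, up to an irrelevant sign, with 2 or 4 branches.

For $n=4$ the rotations are $w\mapsto pw\bar q$ with unit quaternions $p,q$. Then $\langle A,R\rangle=p^TLq$ for a $4\times4$ matrix $L$ that is linear in $A$. Where $L\ne0$, take $q=v(-L^TL)$ and $p=Lq/\|Lq\|$. This uses four branches. The fifth is $R=I$ on $\{L=0\}$. ∎

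## 5. Matrices with positive determinant

Throughout this chapter $k:=\lceil n/m\rceil$.

### 5.1. Lower bounds for the factor

Let $A\in\Omega$ have smallest eigenvalue $\sigma$. Dividing this eigenvalue by $\det A$ shows that
$$d(A)\le\sigma(1-1/\det A)<\sigma .\tag{4}$$
A branch that strongly shrinks $A$ in many directions must therefore have a large factor. We find an input at which the branches together shrink every direction. Below, $S_+$ denotes the positive part of a symmetric matrix $S$.

**Lemma 5.1.** *Given a $C$-system of size $m$ and $0<\theta<1$, there is an $A\in\Omega$, with smallest eigenvalue $\sigma$, such that*
$$G:=\sum_j\phi_j(A)F_j=\frac{\theta}{2n}I,\qquad\text{where } F_j:=\big(\theta I-|\Psi_j(A)|/\sigma\big)_+ .$$
*The sum runs over the indices with $\phi_j(A)>0$.*

*Proof.* Let $\mathcal B$ be the convex body of traceless symmetric matrices $H\succeq-\log(C+1)I$. We regard $G$ as a continuous function of $(H,s)\in\mathcal B\times[s_0,s_1]$, via $A=e^{H+sI}$. It has three boundary properties.

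- For $s=s_0:=(1-\theta)/(Cn)$, inequality (4) gives $C\,d(A)\le(1-\theta)\sigma$. All singular values of $\Psi_j(A)$ are then at least $\theta\sigma$, so $G=0$.
- For $s=s_1$ sufficiently large, $\operatorname{tr}G\ge\theta-1/\sigma>\theta/2$. Here we use that $\Psi_j(A)$ has a singular value at most 1, and that $\sigma\ge e^s/(C+1)$.
- For $H\in\partial\mathcal B$ we have $(C+1)\sigma=e^s$. A unit vector $v$ in the range of $F_j$ satisfies $\|\Psi_j(A)v\|\le\theta\sigma$, and so $v^TAv\le(C+1)\sigma=e^s$. Jensen's inequality gives $v^THv\le0$. Thus $\langle G,H\rangle\le0$.

Let $G_0$ be the traceless part of $G$, and consider the field $f:=(-G_0,\operatorname{tr}G-\theta/2)$. Put $z_0:=(0,\frac12(s_0+s_1))$. By the three properties, there is no boundary point $z$ at which $f(z)$ is a negative multiple of $z-z_0$.

If $f$ had no zero, we could map each $z$ to the boundary point on the ray from $z_0$ in direction $-f(z)$. This map would have no fixed point, contradicting Brouwer's theorem. ∎

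**Lemma 5.2.** *We always have $\kappa(n,m)^2\ge k$. If $m\mid n$, then also*
$$\kappa(n,m)^2\ge k+1-(13+3\log n)\,k/\sqrt n .$$

*Proof.* Let $C>\kappa(n,m)$ and take $A$ from Lemma 5.1. We use Mirsky's inequality $\|A-P\|^2\ge\sum_i(a_i-p_i)^2$ for ordered singular values [4]. The matrix $\Psi_j(A)$ has $\operatorname{rank}F_j$ singular values below $\theta\sigma$. With (4) this gives
$$C^2\ge(1-\theta)^2\operatorname{rank}F_j .\tag{5}$$
Since $G$ has rank $n$, some $F_j$ has rank at least $k$. Letting $\theta\to0$ proves the first assertion.

Now let $n=mk$ and $\theta=n^{-1/2}$. We may assume $C^2<(k+1)(1-\theta)^2$, because otherwise $C^2\ge k+1-4k/\sqrt n$. By (5), all $m$ weights are then positive and all $F_j$ have rank exactly $k$.

Let $\Pi_j$ be the orthogonal projector onto the range of $F_j$. The matrices $(2n/\theta)\phi_jF_j$ are positive semidefinite with sum $I$, so each is bounded by its $\Pi_j$. Hence
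$$\|A\|^2\le\sum_j\|A\Pi_j\|^2\le m\,(C+\theta\sqrt k)^2\sigma^2\le9n\sigma^2 .\tag{6}$$

Choose $j$ with $\phi_j(A)\ge1/m$. Then $F_j\preceq\frac\theta2I$, so the last $k$ singular values $p_i$ of $\Psi_j(A)$ lie in $[\theta\sigma/2,\theta\sigma)$. With $\alpha^2:=\sum_{i\le n-k}(a_i-p_i)^2$ we obtain
$$C^2d(A)^2\ge\alpha^2+k(1-\theta)^2\sigma^2 .\tag{7}$$

It remains to bound $\alpha$ from below. The vector $(p_1,\dots,p_{n-k},a_{n-k+1},\dots,a_n)$ has distance $\alpha$ from $(a_1,\dots,a_n)$. Write its product as $e^\ell$. By (6), the geometric mean of the last $k$ numbers $a_i$ is at most $3\sigma$, so $0\le\ell\le k\log(6/\theta)$. Scaling the vector by $e^{-\ell/n}$ makes its product 1. Therefore
$$d(A)\le\alpha+\frac\ell n\|A\|\le\alpha+\beta\sigma,\qquad\beta:=\frac{3k\log(6\sqrt n)}{\sqrt n}.$$
Together with (4) this implies $\alpha^2\ge d(A)^2-2\beta\sigma^2$. Inserting it into (7) and using (4) again gives $C^2-1\ge k(1-\theta)^2-2\beta$. The assertion follows because $2+6\log6<13$. ∎

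### 5.2. A composite step with averaged normals

The composite-step method of [6, Chapter 5.2] moves from $A$ along the normal at a previous iterate until it meets $\mathrm{SL}(n)$. We merge several branches into one by taking such a step along an average of their normals $N(P):=P^{-T}/\|P^{-1}\|$.

**Lemma 5.3.** *If $m\nmid n$, then $\kappa(n,m)^2\le k$. If $m\mid n$, then $\kappa(n,m)^2\le k+(1-k/\sqrt n)_+$.*

*Proof.* We start from the branches $\Phi_0,\dots,\Phi_n$ of Theorem 3.3. First we claim that
$$\langle N(\Phi_0(A)),N(P)\rangle\ge1/\sqrt n\qquad\text{for }A\in X_0,\ P\in M(A).\tag{8}$$
By Lemmas 3.1 and 3.2, the two normals are diagonal in a common basis, with positive nondecreasing entries. Such a unit vector is a nonnegative combination of the unit vectors $(0,\dots,0,1,\dots,1)/\sqrt r$, with coefficient sum at least 1. Any two of these have inner product at least $1/\sqrt n$, which proves (8).

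Fix $c>1$ and $0<\gamma<1/\sqrt n$. Apply Lemma 2.3 to $\Phi_0$, with the open conditions
$$\|A-P\|<c\,d(A),\qquad\langle N(P),N(P')\rangle>\gamma\ \text{ for all }P'\in M(A).$$
This gives a map $\Psi_0$. Choose an open neighborhood $U_0$ of the closed set $X_0$ whose closure in $\Omega$ lies in the domain of $\Psi_0$. Next apply Lemma 2.3 to $\Phi_1,\dots,\Phi_n$, with the open conditions
$$\|A-P\|<c\,d(A),\qquad\langle N(\Psi_0(A)),N(P)\rangle>\gamma\ \text{ if }A\in\overline{U_0}.$$
We obtain maps $\Psi_i:U_i\to\partial K$ on an open cover $U_0,\dots,U_n$ of $\Omega$. Let $(\phi_i)$ be a subordinate partition of unity.

For $\mathcal I\subset\{0,\dots,n\}$, define on the set where $\sum_{i\in\mathcal I}\phi_i>0$
$$w_i:=\frac{\phi_i}{\sum_{l\in\mathcal I}\phi_l},\qquad\bar N:=\sum_{i\in\mathcal I}w_iN(\Psi_i(A)).$$
As $\bar N\succ0$, there is a unique $s>0$ with $A-s\bar N\in\partial K$, and it depends continuously on $A$. Convexity of $K$ gives $\langle N(\Psi_i),A-s\bar N-\Psi_i\rangle\ge0$. Averaging yields $s\|\bar N\|^2\le c\,d(A)$. The merged branch $A\mapsto A-s\bar N$ therefore moves $A$ by at most $c\,d(A)/\|\bar N\|$.

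Positive definite matrices have positive inner products, so $\|\bar N\|^2\ge\sum_i w_i^2\ge1/|\mathcal I|$. If $m\nmid n$, the $n+1$ indices fit into $m$ groups of size at most $k$. Letting $c\downarrow1$ proves the first assertion.

If $m\mid n$, split $1,\dots,n$ into $m$ groups of size $k$, and add the index 0 to one of them. For this group, with $w:=1-w_0$,
$$\|\bar N\|^2\ge w_0^2+2\gamma w_0w+\frac{w^2}{k}=\frac{(w+k\gamma w_0)^2}{k}+(1-k\gamma^2)w_0^2 .$$
If $k\gamma\ge1$, the middle expression is at least $1/k$. Otherwise, apply the Cauchy–Schwarz inequality to $1=(w+k\gamma w_0)+(1-k\gamma)w_0$. It gives
$$\|\bar N\|^{-2}\le k+\frac{(1-k\gamma)^2}{1-k\gamma^2}\le k+1-k\gamma .$$
Now let $c\downarrow1$ and $\gamma\uparrow1/\sqrt n$. ∎

Lemmas 5.2 and 5.3 combine to the following result.

**Theorem 5.4.** *Let $k=\lceil n/m\rceil$. If $m\nmid n$ or $m\le\sqrt n$, then $\kappa(n,m)=\sqrt k$. Otherwise*
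$$\max\Big\{k,\ k+1-(13+3\log n)\frac{k}{\sqrt n}\Big\}\le\kappa(n,m)^2\le k+1-\frac k{\sqrt n}.$$
*In particular, $\kappa(n,n)\to\sqrt2$ as $n\to\infty$.*

## 6. The derivative of a single branch

By Theorem 5.4, no continuous map on $\mathrm{GL}^+(n)$ has a smaller factor than $P_{\rm shift}$. We close with the corresponding statement for derivatives. Unlike the formula of [6, Chapter 7] for the exact projection, the derivative of $P_{\rm shift}$ has no exceptional inputs. Operator norms are taken with respect to the Frobenius norm.

**Theorem 6.1.** *If $\det A\ge1$, then $\|DP_{\rm shift}(A)\|_{\rm op}\le\sqrt n$. Every $C^1$ map $\Phi:\mathrm{GL}^+(n)\to\mathrm{SL}(n)$ that fixes $\mathrm{SL}(n)$ pointwise satisfies*
$$\sup_{\det A\ge1}\|D\Phi(A)\|_{\rm op}\ge\sqrt n .$$

*Proof.* By rotation invariance let $A=\operatorname{diag}(a_1,\dots,a_n)\succ0$. Then $0\le\tau<\min_ia_i$. Let $w$ be the vector with sum 1 and entries proportional to $(a_i-\tau)^{-1}$. Differentiating $\tau$ and the polar factor in a direction $X$ gives
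$$\big(DP_{\rm shift}(A)X\big)_{ij}=X_{ij}-\delta_{ij}\sum_lw_lX_{ll}-\tau\,\frac{X_{ij}-X_{ji}}{a_i+a_j}.$$
This map fixes symmetric matrices with zero diagonal. It multiplies the entries of skew-symmetric matrices by numbers in $(0,1]$. On diagonals it acts by $\xi\mapsto\xi-\langle w,\xi\rangle\mathbf 1$. The last map annihilates $\mathbf 1$, and for $\xi\perp\mathbf 1$ the image has squared norm
$$\|\xi\|^2+n\langle w-\tfrac1n\mathbf 1,\xi\rangle^2\le n\|w\|^2\|\xi\|^2\le n\|\xi\|^2 .$$
The three subspaces are orthogonal and invariant, which proves the first assertion.

For the second, suppose that the supremum $L$ is finite. Then $\Phi$ is $L$-Lipschitz on the convex set $K$, and so has factor $L+1$ on $\Omega$. Lemma 5.1 with $m=1$ gives an $A\in\Omega$ with $\|\Phi(A)\|\le\theta\sigma\sqrt n$.

In an ordered eigenbasis of $A$, put $\mu^2:=\|A\|^2-\sigma^2$ and
$$B_0:=\frac{\|A\|^2}{\mu^2}\operatorname{diag}(a_1,\dots,a_{n-1},0).$$
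Then $\|B_0\|=\|A\|^2/\mu$ and $\|A-B_0\|=\sigma\|A\|/\mu\ge\sigma$. Replacing the last diagonal entry by a suitable number in $(0,\sigma)$ yields a matrix $B\in\partial K$. Therefore
$$L\|A-B_0\|\ge L\|A-B\|\ge\|\Phi(A)-B\|\ge\|B_0\|-\theta\sigma\sqrt n .$$
It follows that $L\ge\|A\|/\sigma-\theta\sqrt n\ge(1-\theta)\sqrt n$. Let $\theta\to0$. ∎

## References

[1] A. R. Alimov, K. S. Ryutin, and I. G. Tsar'kov. Existence, uniqueness, and stability of best and near-best approximations. *Russian Math. Surveys* 78 (2023), 399–442.

[2] J. A. Baaijens and J. Draisma. Euclidean distance degrees of real algebraic groups. *Linear Algebra Appl.* 467 (2015), 174–187.

[3] M. Farber. Topological complexity of motion planning. *Discrete Comput. Geom.* 29 (2003), 211–221.

[4] R. A. Horn and C. R. Johnson. *Matrix Analysis*. 2nd ed., Cambridge University Press, 2013.

[5] B. K. P. Horn. Closed-form solution of absolute orientation using unit quaternions. *J. Opt. Soc. Amer. A* 4 (1987), 629–642.

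[6] P. Jaap and O. Sander. How to project onto SL(n). arXiv:2501.19310 (2025).

[7] P. C. Kainen, V. Kůrková, and A. Vogt. Geometry and topology of continuous best and near best approximations. *J. Approx. Theory* 105 (2000), 252–262.

[8] J. Milnor and J. Stasheff. *Characteristic Classes*. Princeton University Press, 1974.

[9] H. Miranda and R. C. Thompson. A trace inequality with a subtracted term. *Linear Algebra Appl.* 185 (1993), 165–172.

[10] A. S. Schwarz. The genus of a fiber space. *Amer. Math. Soc. Transl. (2)* 55 (1966), 49–140.

[11] J. C. Simo and C. Miehe. Associative coupled thermoplasticity at finite strains: formulation, numerical analysis and implementation. *Comput. Methods Appl. Mech. Engrg.* 98 (1992), 41–104.

[12] S. Smale. On the topology of algorithms, I. *J. Complexity* 3 (1987), 81–89.

[13] R. T. Wang. Matrix nearness problems via Lie algebra. arXiv:2611.28046 (2026).
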